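\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sel}{\operatorname{Sel}}

\title{ReLU Networks for Reduced Collocation with an Accurate Basis of Fixed Dimension $d\geq 2$: The Optimal Asymptotic Cost per Digit Is $\Theta(\log N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how the size of a ReLU network for the reduced collocation map of a parametric PDE depends on the number $N$ of collocation equations. This map solves a well-conditioned $N\times d$ least-squares problem. For uniform accuracy $\varepsilon$, the bound of Lei, Lei, Shi and Zeng contains the terms $Nd^2\log(1/\varepsilon)$ and $d^3\log^2(1/\varepsilon)$. We work in their model of layered networks with unrestricted real weights, and assume that the reduced basis is accurate: the least-squares residual is at most $\varepsilon$. We construct networks that solve the problem from its matrix and right-hand side with $\mathcal O(d^3(d+\log N)\log(1/\varepsilon))+\mathrm{poly}(N)$ non-zero parameters. Conversely, for $d\geq2$ and $N\geq d+2$, we prove that $\Omega(\log(N-d)\log(1/\varepsilon))-\mathcal O(N)$ parameters are necessary, even if the residual is zero. Thus, for fixed $d\geq2$ and $\varepsilon\to0$, the optimal cost per digit has order $\log N$. The construction replaces sequential computation by a parallel fixed point test. The lower bound rests on Brouwer's theorem and applies to a discretized Helmholtz-type system.
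\end{abstract}

\section{Introduction}

Reduced basis methods accelerate the repeated solution of a parametric partial differential equation (PDE) by restricting the solution to a precomputed space of small dimension $d$ \cite{QMN}. In the least-squares reduced collocation method (RCM) of Chen and Gottlieb \cite{CG}, the $d$ coefficients are fitted to all $N$ collocation equations, where $N\gg d$. A deep neural network (DNN) can replace this fit by approximating the map from the parameter to the coefficients. One would like its size to be governed by $d$ and to be insensitive to $N$.

Kutyniok, Petersen, Raslan and Schneider \cite{KPRS} analyzed this approach for Galerkin methods by emulating a Neumann series with ReLU networks. Later work uses ReQU activations \cite{LSZ}, Strassen's algorithm \cite{RB}, and Richardson or conjugate-gradient-type iterations \cite{MS,DMU}. Lei, Lei, Shi and Zeng \cite{LLSZ} treat the RCM. Apart from the cost of assembling the equations, the main terms of their bound on the number of non-zero parameters for accuracy $\varepsilon$ are
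\begin{equation}\label{eq:old}
Nd^2\log(N/\varepsilon)+d^3\log(1/\varepsilon)\log(d/\varepsilon).
\end{equation}
They describe the complexity as independent of $N$, and the second term does dominate as $\varepsilon\to0$. However, Newton's iteration with increasing precision removes one logarithm from that term (Lemma \ref{lem:inv}). What remains is a cost of order $Nd^2$ for each binary digit of accuracy. For an accurate reduced basis this looks wasteful. If the basis is exact, for instance, then suitably chosen $d$ of the $N$ equations already determine the solution. So must the cost per digit grow with $N$ at all?

Two lower bound techniques are relevant. Counting affine pieces shows that strongly convex functions need $\Omega(\log(1/\varepsilon))$ neurons \cite{LS}; see also \cite{Tel,Yar}. Geometric and topological arguments, including Brouwer's theorem, bound the width needed for universal approximation \cite{HS,KMP}. Neither answers the question directly. We need to show that many layers are wide, although the output has only $d$ coordinates.

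In this paper, we show that for an accurate basis of fixed dimension $d\geq2$ the optimal cost per digit, as $\varepsilon\to0$, has order $\log N$. Theorem \ref{thm:upper} reduces the dependence on $N$ from linear to logarithmic when the least-squares residual is at most $\varepsilon$. Theorem \ref{thm:lower} shows that the logarithm cannot be removed, even for residual zero. Both results concern the worst case over well-conditioned systems, and the layered networks with unrestricted real weights used in \cite{KPRS,LLSZ}. The bounds match once $\log(1/\varepsilon)$ exceeds a polynomial in $N$. They are not sharp in $d$.

The difficulty is that a continuous network cannot simply choose $d$ good equations, since that choice jumps. Our construction keeps a list of $Nd+1$ small systems, at least one of which is valid. It reads the validity flags as a guess for the solution and tests the guess. Either the guess is right, or the direction in which it fails allows a constant fraction of the list to be discarded. The lower bound uses Brouwer's theorem to show that a layer of width less than $m$ confuses two consistent systems with well-separated solutions, unless the preceding layers are expensive. Summing over $m=2,4,8,\ldots$ produces the factor $\log N$.

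Several ingredients have earlier sources. We use digit extraction \cite{BMM}, a median of shifted copies \cite{LSYZ}, and a weak form of Gale's lemma on vectors in half-spaces \cite{Gale}. Lemma \ref{lem:rank} follows the principle, familiar from Winograd's inner product algorithm \cite{Win}, of merging products and then canceling the unwanted terms. Closest in spirit to our list reduction is the work of Krieg, Novak and Ullrich \cite{KNU}. They bisect the colors of a covering of $\R^m$ to recover a vector from $\mathcal O(\log m)$ adaptive continuous measurements. Their algorithm branches discontinuously, which a ReLU network cannot do.

Section \ref{sec:main} fixes the setting and states the results. Section \ref{sec:proofs} contains the proofs. Section \ref{sec:examples} gives parametric problems that obey the lower bound, and two cases in which the factor $\log N$ disappears. Section \ref{sec:conclusions} concludes.

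\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Parametric PDE and Reduced Collocation}

A collocation scheme turns a linear PDE with parameter $\mu\in\mathcal D\subset\R^p$ into a system
\[
A_\mu\mathbf u_\mu=f_\mu,\qquad A_\mu\in\R^{N\times N},
\]
where $f_\mu$ contains both the interior and the boundary data. Let the orthonormal columns of $V\in\R^{N\times d}$ be the reduced basis, and put $B_\mu:=A_\mu V$. The RCM approximates $\mathbf u_\mu$ by $Vc_\mu$, where
\[
c_\mu:=B_\mu^\dagger f_\mu,\qquad B^\dagger:=(B^TB)^{-1}B^T.
\]
Throughout, $\log$ denotes the binary logarithm. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are operator norms.

\subsection{Assumptions and Main Results}

We use the network model of \cite{KPRS,LLSZ}. Matrices are fed to a network entry by entry.

\begin{definition}
A ReLU network of depth $L$ is a sequence $\Phi=((W_1,b_1),\ldots,(W_L,b_L))$ of real matrices and vectors. With $\sigma(x)=\max\{0,x\}$ acting coordinatewise, its realization is
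\[
R(\Phi)(x_0)=W_Lx_{L-1}+b_L,\qquad x_\ell=\sigma(W_\ell x_{\ell-1}+b_\ell)\quad(1\leq\ell<L).
\]
The coordinates of $x_1,\ldots,x_{L-1}$ are the hidden neurons. The size $M(\Phi)$ is the number of non-zero entries of all $W_\ell$ and $b_\ell$.
\end{definition}

\begin{assumption}\label{as:spectrum}
There are $0<\beta<\alpha$ and $\gamma>0$ such that, for all $\mu\in\mathcal D$, the singular values of $B_\mu$ lie in $[\beta,\alpha]$ and $\|f_\mu\|_2\leq\gamma$.
\end{assumption}

\begin{assumption}\label{as:assembly}
For every $\varepsilon'>0$, a network of size $M_{\mathrm{asm}}(\varepsilon')$ with input $\mu$ approximates both $B_\mu$ and $f_\mu$ within $\varepsilon'$ in $\|\cdot\|_2$, uniformly on $\mathcal D$.
\end{assumption}

\begin{assumption}\label{as:residual}
For the target accuracy $\varepsilon$, we have $\sup_{\mu\in\mathcal D}\|f_\mu-B_\mu c_\mu\|_2\leq\varepsilon$.
\end{assumption}

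\begin{remark}
Assumptions \ref{as:spectrum} and \ref{as:assembly} are those of \cite{LLSZ}, required here only for the basis in use. Assumption \ref{as:residual} is additional. Since $f_\mu-B_\mu c_\mu=A_\mu(\mathbf u_\mu-Vc_\mu)$, it says that $Vc_\mu$ approximates $\mathbf u_\mu$ to order $\varepsilon$, provided $A_\mu$ and $A_\mu^{-1}$ are bounded. In other words, we do not ask the network for more digits than the reduced model delivers.
\end{remark}

To separate the cost of solving from the cost of assembling, we let the network see the system itself.

\begin{definition}
For $\rho\geq0$, let $\mathcal K_\rho$ be the set of $(B,f)\in\R^{N\times d}\times\R^N$ such that the singular values of $B$ lie in $[\beta,\alpha]$, $\|f\|_2\leq\gamma$ and $\|f-BB^\dagger f\|_2\leq\rho$. We set
\[
\mathcal M(N,d,\rho,\varepsilon):=\min\Big\{M(\Phi):\ \sup_{(B,f)\in\mathcal K_\rho}\|B^\dagger f-R(\Phi)(B,f)\|_2\leq\varepsilon\Big\}.
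\]
\end{definition}

From now on, $C_0$ and the constants in $\mathcal O(\cdot)$ are absolute, while $C$ depends only on $\alpha,\beta,\gamma$. Their values may change between statements.

\begin{theorem}\label{thm:upper}
For all $N\geq d\geq1$, $\rho\geq0$ and $\varepsilon\in(0,1/4)$,
\[
\mathcal M(N,d,\rho,\varepsilon)\leq C_0\,d^3(d+\log N)\log(1/\varepsilon)+CN^{C_0}\log(2+\rho/\varepsilon).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $d\geq2$, $N\geq d+2$, $\rho\geq0$ and $\varepsilon\in(0,1/4)$,
\[
\mathcal M(N,d,\rho,\varepsilon)\geq\frac{1}{66}\lfloor\log(N-d)\rfloor\log(1/\varepsilon)-CN.
\]
\end{theorem}

Consequently, if $d\geq2$, $N\geq d+2$, $\rho\leq\varepsilon$ and $\log(1/\varepsilon)\geq CN^{C_0}$, then
\[
\mathcal M(N,d,\rho,\varepsilon)=\Theta\big(\log N\cdot\log(1/\varepsilon)\big),
\]
with constants depending only on $d$. For larger residuals, Theorem \ref{thm:upper} pays a further price polynomial in $N$ for each digit requested beyond the level $\rho$. For parametric maps, we obtain the following counterpart of \cite[Theorem 1]{LLSZ}.

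\begin{corollary}\label{cor:param}
Let $\varepsilon\in(0,1/4)$ and suppose that Assumptions \ref{as:spectrum}--\ref{as:residual} hold. Then some network $\Phi$ satisfies $\sup_{\mu\in\mathcal D}\|c_\mu-R(\Phi)(\mu)\|_2\leq\varepsilon$ and
\[
M(\Phi)\leq C_0\,d^3(d+\log N)\log(1/\varepsilon)+CN^{C_0}+4M_{\mathrm{asm}}(\varepsilon/C).
\]
\end{corollary}

Section \ref{sec:affine} shows that the factor $\log N$ is needed here as well. We stress that the upper bounds concern expressivity: the exponent $C_0$ is large, and the weights grow without bound as $\varepsilon\to0$. The lower bound allows any depth and any weights, but it uses that connections join consecutive layers only.

\section{Theoretic Analysis}\label{sec:proofs}

We first collect elementary operations and develop a parallel multiplication network. We then prove Theorems \ref{thm:upper} and \ref{thm:lower}. Section \ref{sec:lower} can be read independently.

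\subsection{Basic Definitions and Estimates}

We use the standard calculus of networks \cite{KPRS}, based on $x=\sigma(x)-\sigma(-x)$. Carrying a real number through one layer costs $\mathcal O(1)$ parameters. When any number of networks are composed, the depths add, and the size is at most four times the sum of the sizes. The absolute value, the maximum and minimum of two numbers, the median of three numbers, and clipping to an interval have exact realizations of size $\mathcal O(1)$. We write $\phi(x):=\min\{1,\max\{0,x\}\}$. Four further operations are needed.

\emph{Gates.} For $s\in\{0,1\}$ and $|y|\leq Z$, we have $sy=\sigma(y-Z(1-s))-\sigma(-y-Z(1-s))$.

\emph{Digits.} Let $a\in[0,2^h)$ be an integer and $|x-a|\leq1/2-\zeta$ with $\zeta>0$. Then
\[
s=\phi\Big(\frac12+\frac{x-2^{h-1}+1/2}{2\zeta}\Big)
\]
is the binary digit of $a$ in position $h-1$. The remainder $x-2^{h-1}s$ differs from $a\bmod2^{h-1}$ by $x-a$. Hence digits can be removed one after another, each at depth and size $\mathcal O(1)$.

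\emph{Distances.} For $x\in[0,2^h]$, applying $x\mapsto|x-2^i|$ for $i=h-1,\ldots,0,-1$ in turn yields $\operatorname{dist}(x,\mathbb Z+1/2)$.

\emph{Selection.} For $y_l\in\R^d$ and $\theta_l\in[0,1]$ with $\max_l\theta_l=1$, let $\bar y_l$ be $y_l$ clipped to $[-1,1]^d$, and put
\[
\Sel(y,\theta):=\max_l\big(\bar y_l-2(1-\theta_l)\big)
\]
coordinatewise. A term with $\theta_l=0$ is at most $-1$, and a term with $\theta_l=1$ equals $\bar y_l$. So each coordinate lies between the corresponding coordinates of vectors $\bar y_l$ with $\theta_l>0$. Therefore $\Sel(y,\theta)\in[-1,1]^d$, and
\begin{equation}\label{eq:sel}
\|\Sel(y,\theta)-c\|_\infty\leq\max_{l:\,\theta_l>0}\|y_l-c\|_\infty\qquad\text{for all }c\in[-1,1]^d.
\end{equation}

\begin{lemma}[{\cite[Proposition 3.7]{KPRS}}]\label{lem:mult}
Let $Z\geq1$ and $\eta\in(0,1)$. There is a network of depth $\mathcal O(\log(2mnkZ/\eta))$ and size $\mathcal O(mnk\log(2mnkZ/\eta))$ that approximates $XY$ within $\eta$ in $\|\cdot\|_2$, for all $X\in\R^{m\times n}$ and $Y\in\R^{n\times k}$ with $\|X\|_2,\|Y\|_2\leq Z$.
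\end{lemma}

The next lemma implements the classical Newton--Schulz iteration with precision doubling.

\begin{lemma}\label{lem:inv}
Let $\|\cdot\|$ be $\|\cdot\|_2$ or $\|\cdot\|_\infty$, let $\delta\in(0,1/2]$ and $k\geq1$, and put $k':=k+\log^2(2d/\delta)$. There is a network of depth $\mathcal O(k')$ and size $\mathcal O(d^3k')$ that approximates $G^{-1}$ within $2^{-k}$ for all $G\in\R^{d\times d}$ with $\|I-G\|\leq1-\delta$.
\end{lemma}

\begin{proof}
Put $\omega:=\sqrt{1-\delta}$ and $X_0:=I$. Let $X_{j+1}$ approximate $X_j(2I-GX_j)$ within $\frac12(1-\omega)\omega^{2^{j+1}+1}$. Since $I-GX(2I-GX)=(I-GX)^2$ and $\|G\|\leq2$, induction gives $\|I-GX_j\|\leq\omega^{2^j+1}$. Thus $\|X_j\|\leq2/\delta$ and $\|X_j-G^{-1}\|\leq\omega^{2^j}/\delta$.

We stop at the first $j$ with $2^j\log(1/\omega)\geq k+\log(1/\delta)$, which takes $\mathcal O(\log(2k/\delta))$ steps. By Lemma \ref{lem:mult}, step $j$ has depth $\mathcal O(k_j)$ and size $\mathcal O(d^3k_j)$, where $k_j=2^j\log(1/\omega)+\log(2d/\delta)$. The $k_j$ sum to $\mathcal O(k')$.
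\end{proof}

Multiplying $n$ numbers by an $h$-digit integer in the obvious way takes $nh$ gates. Multiplying by a digit times a fixed rank-one matrix takes only one gate. The following identity therefore reduces the number of gates to $2h$.

\begin{lemma}\label{lem:rank}
Let $n\geq1$ and $h\geq(2n)^{64}$ be integers. There are matrices $E_\ell,E'_\ell\in\R^{n\times n}$ of rank at most one and integers $K_\ell\geq0$, for $0\leq\ell<h$, with $\sum_\ell K_\ell<2^h$ and the following property. If $s_\ell\in\{0,1\}$, and $s'_\ell$ are the binary digits of $\sum_\ell s_\ell K_\ell$, then
\[
\Big(\sum_\ell s_\ell2^\ell\Big)I_n=\sum_\ell s_\ell E_\ell+\sum_\ell s'_\ell E'_\ell.
\]
\end{lemma}

\begin{proof}
Let $r:=\lceil\log h\rceil\geq64\log(2n)$. Choose sets $S_1,\ldots,S_n\subset\{0,\ldots,r-1\}$ with $|S_a\setminus S_b|\geq r/8$ whenever $a\neq b$. Such sets exist, because by Hoeffding's inequality uniformly random sets fail with probability at most $n^2e^{-r/32}<1$.

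Let $\ell_a$ be the integer obtained from $\ell$ by setting to zero all binary digits in positions outside $S_a$. Define the rank-one matrix
\[
(E_\ell)_{ab}:=2^{\ell-\ell_a}\,2^{\ell_b}.
\]
Its diagonal entries equal $2^\ell$. For $a\neq b$, the exponent $\ell-\ell_a+\ell_b$ does not depend on the digits of $\ell$ in $S_a\setminus S_b$. So it takes at most $2^{7r/8}$ values.

Say that $\ell$ \emph{produces} the triples $(a,b,\ell-\ell_a+\ell_b)$, $a\neq b$. Enumerate the distinct triples produced by all $\ell<h$ as $(a_j,b_j,\lambda_j)$, $0\leq j<P$. Since $r\geq64\log(2n)$,
\[
(r+1)P\leq(r+1)n^22^{7r/8}\leq2^{r-1}\leq h.
\]
Let $K_\ell$ be the sum of $2^{(r+1)j}$ over the triples $j$ produced by $\ell$. Let $\nu_j$ be the number of $\ell$ with $s_\ell=1$ that produce triple $j$. Then
\[
\sum_\ell s_\ell K_\ell=\sum_j\nu_j2^{(r+1)j},\qquad
\sum_\ell s_\ell E_\ell=\Big(\sum_\ell s_\ell2^\ell\Big)I_n+\sum_j\nu_j2^{\lambda_j}\mathbf e_{a_j}\mathbf e_{b_j}^T,
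\]
where $\mathbf e_a$ are the unit vectors. As $\nu_j\leq h<2^{r+1}$, the first sum is less than $2^h$, and $\nu_j=\sum_{i=0}^r2^is'_{(r+1)j+i}$. It remains to set $E'_{(r+1)j+i}:=-2^{i+\lambda_j}\mathbf e_{a_j}\mathbf e_{b_j}^T$ for $0\leq i\leq r$, and all other $E'_\ell$ to zero.
\end{proof}

Extracting digits is sequential, and the vector to be multiplied must be carried along meanwhile. We avoid this cost by supplying intermediate remainders as additional inputs. The network can then process $J$ blocks of digits simultaneously.

\begin{lemma}\label{lem:parallel}
Let $n,J\geq1$ and $h\geq(2n)^{64}$ be integers. There are functions $F_j:\R\to[-2^{Jh},2^{Jh}]$ and a network of depth $\mathcal O(h)$ and size $\mathcal O((n+J)h)$ with the following properties.
\begin{enumerate}
\item On inputs $x_1,\ldots,x_J\in\R$ and $v\in[-2,2]^n$, it outputs $F_2(x_2),\ldots,F_J(x_J)$ and a vector $y\in\R^n$.
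\item If $|x_J-a|\leq1/3$ for an integer $a\in[0,2^{Jh})$, and $|x_{j-1}-F_j(x_j)|\leq1/(24J)$ for $2\leq j\leq J$, then $y=av$.
\end{enumerate}
\end{lemma}

\begin{proof}
The network runs two passes of $h$ steps, for all $j$ in parallel. The first pass removes from $x_j$ the digits in positions $jh-1,\ldots,(j-1)h$, using $\zeta=1/8$. Call them $s_{j,h-1},\ldots,s_{j,0}$, and let $F_j(x_j)$ be the remainder clipped to $[-2^{Jh},2^{Jh}]$. This pass also accumulates $\sum_\ell s_{j,\ell}K_\ell$. The second pass extracts the digits $s'_{j,\ell}$ of that sum.

Write $E_\ell=\xi_\ell\psi_\ell^T$ and start with $y=0$. In the step that produces the digits $s_{j,\ell}$, compute the scalar $\psi_\ell^Tv$. Then use $J$ gates to form the scalar
\[
z=\sum_{j=1}^J2^{(j-1)h}s_{j,\ell}\,\psi_\ell^Tv,
\]
and add $z\xi_\ell$ to $y$. The second pass does the same with $E'_\ell$ and $s'_{j,\ell}$. Each step has depth $\mathcal O(1)$ and size $\mathcal O(n+J)$, including all carried values.

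Suppose that the hypotheses of (2) hold. By downward induction on $j$,
\[
|x_j-(a\bmod2^{jh})|\leq\frac13+\frac{J-j}{24J}\leq\frac38.
\]
Indeed, if this holds for $j$, the correct digits are removed from $x_j$. Then $F_j(x_j)$ approximates $a\bmod2^{(j-1)h}$ with the same error, which gives the bound for $j-1$. Hence $a=\sum_{j,\ell}2^{(j-1)h+\ell}s_{j,\ell}$, and Lemma \ref{lem:rank} yields $y=av$.
\end{proof}

\subsection{Neural Network Approximation of the Least-Squares Map}

The data passed between the stages of our network have the following form.

\begin{definition}
An $(n,\eta)$-list for $c\in[-1,1]^d$ consists of $n$ entries $(G_l,g_l)\in\R^{d\times d}\times\R^d$ with flags $\theta_l\in[0,1]$, such that $\max_l\theta_l=1$ and
\[
\theta_l>0\quad\Longrightarrow\quad\|G_l-I\|_\infty\leq1/4\quad\text{and}\quad\|g_l-G_lc\|_\infty\leq\eta.
\]
\end{definition}

The main step shortens a list by a constant factor, at a cost per digit that does not depend on its length.

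\begin{proposition}\label{prop:shorten}
Let $n\geq24d$ and $0<\eta\leq1/n$. There is a network of size $\mathcal O(d^3\log(1/\eta))+n^{\mathcal O(1)}$ that, for every $c\in[-1,1]^d$, maps each $(n,\eta)$-list for $c$ to a $(\lfloor3n/4\rfloor,4\eta)$-list for $c$.
\end{proposition}

\begin{proof}
First clip all coordinates of $G_l$ and $g_l$ to $[-2,2]$. This does not change entries with positive flag. Put
\[
J:=\lfloor n/(24d)\rfloor,\qquad D:=d+3d(J-1)\leq n/8.
\]
Let $h$ be the least integer with $h\geq(2nd)^{64}$ and $Z:=2^{Jh}\geq8d/\eta$.

\emph{Step 1: a bounded map whose approximate fixed points reveal $c$.}
Write $x\in\R^D$ as a vector $q\in\R^d$ together with numbers $x_{i\nu j}$, where $1\leq i\leq d$, $\nu\in\{0,1,2\}$ and $1\leq j<J$. Set
\[
x_{i\nu J}:=\frac Z4(q_i+2)+\frac\nu3.
\]
Let $v_i\in[-2,2]^{nd}$ stack the $i$-th columns of $G_1,\ldots,G_n$. For each $(i,\nu)$, apply Lemma \ref{lem:parallel} to $(x_{i\nu j})_{j\leq J}$ and $v_i$, and call the resulting vector $y_{i\nu}$. Using coordinatewise medians, define $P_1,\ldots,P_n\in\R^d$ by
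\[
(P_l)_{l\leq n}:=\sum_{i=1}^d\operatorname*{median}_{\nu\in\{0,1,2\}}\Big(\frac4Zy_{i\nu}-2v_i\Big).
\]
Define $\Gamma:\R^D\to[-Z,Z]^D$, which depends on the list, by
\[
\Gamma_q(x):=\Sel\big((q+g_l-P_l)_l,\theta\big),\qquad\Gamma_{i,\nu,j-1}(x):=F_j(x_{i\nu j})\quad(2\leq j\leq J).
\]
We claim that
\begin{equation}\label{eq:fixed}
\|x-\Gamma(x)\|_\infty\leq\eta\quad\Longrightarrow\quad\|q-c\|_\infty\leq4\eta.
\end{equation}
Under the hypothesis, $\|q\|_\infty\leq1+\eta$, so $x_{i\nu J}\in[1,Z-1]$. For each $i$, at least two values of $\nu$ put $x_{i\nu J}$ within $1/3$ of an integer $a$. Since $\eta\leq1/(24J)$, these values satisfy $y_{i\nu}=av_i$. As $|a-Z(q_i+2)/4|\leq1$, we get
\[
\|4y_{i\nu}/Z-2v_i-q_iv_i\|_\infty\leq8/Z\leq\eta/d.
\]
The median obeys the same bound, and so $\|P_l-G_lq\|_\infty\leq\eta$. Now
\[
q+g_l-P_l-c=(I-G_l)(q-c)+(g_l-G_lc)+(G_lq-P_l).
\]
By \eqref{eq:sel}, $\|\Gamma_q(x)-c\|_\infty\leq\frac14\|q-c\|_\infty+2\eta$. Together with $\|q-\Gamma_q(x)\|_\infty\leq\eta$, this proves \eqref{eq:fixed}.

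\emph{Step 2: one test.}
Take $\lfloor n/2\rfloor$ vectors $w_j\in\R^D$, any $D$ of which are linearly independent. By compactness, we can scale them so that for every $e\in\R^D$ at most $D-1$ of them satisfy $|\langle w_j,e\rangle|<\|e\|_\infty$. Let $u_1,\ldots,u_n$ be the vectors $\pm w_j$, with a zero vector added if $n$ is odd. Then, for every $e$,
\begin{equation}\label{eq:gale}
\#\{l:\langle u_l,e\rangle\leq-\|e\|_\infty\}\geq\lfloor n/2\rfloor-D+1.
\end{equation}
The network evaluates $\Gamma$ only once, to compute
\[
x:=2DZ\sum_{l=1}^n\phi(2\theta_l-1)u_l,\qquad e:=x-\Gamma(x).
\]
It adds the entry $(G_0,g_0):=(I,q)$, with $q$ taken from $x$ and clipped to $[-2,2]^d$. It then assigns the new flags
\[
\theta'_0:=\phi\Big(2-\frac{2\|e\|_\infty}{\eta}\Big),\qquad
\theta'_l:=\phi\Big(\min\Big\{2\theta_l,\ \frac4\eta\big(\|e\|_\infty+\langle u_l,e\rangle\big)\Big\}\Big)\quad(l\geq1).
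\]

We check that this is an $(n+1,4\eta)$-list. If $\theta'_0>0$, then $\|e\|_\infty<\eta$ and \eqref{eq:fixed} applies. If $l\geq1$ and $\theta'_l>0$, then $\theta_l>0$. It remains to find a flag equal to one. If $\|e\|_\infty\leq\eta/2$, then $\theta'_0=1$. Otherwise, observe that
\[
\langle x,e\rangle=\|e\|_2^2+\langle\Gamma(x),e\rangle\geq-DZ\|e\|_\infty.
\]
If every $l$ with $\theta_l>1/2$ had $\langle u_l,e\rangle<-\|e\|_\infty/2$, then the definition of $x$ and $\max_l\theta_l=1$ would give $\langle x,e\rangle<-DZ\|e\|_\infty$. So some $l$ has $\theta_l>1/2$ and $\langle u_l,e\rangle\geq-\|e\|_\infty/2$, and for this index $\theta'_l=1$.

By \eqref{eq:gale}, the number of positive new flags is at most $\lceil n/2\rceil+D\leq n':=\lfloor3n/4\rfloor$.

\emph{Step 3: compaction.}
For $1\leq j\leq n'$, put
\[
\tau_j:=\frac{j-1/2}{n'},\qquad\theta''_j:=\phi\Big(4n'\min_{0\leq l\leq n}|\theta'_l-\tau_j|-1\Big).
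\]
At most $n'-1$ of the $\theta'_l$ lie in $(0,1)$. Hence one of the intervals $((j-1)/n',j/n')$ contains none of them, and then $\theta''_j=1$.

Whenever $\theta''_j>0$, the number $\chi_{jl}:=\phi(4n'(\theta'_l-\tau_j))$ is the indicator of $\theta'_l>\tau_j$. Then $\sigma(\chi_{jl}-\sum_{l'<l}\chi_{jl'})$ is the indicator of the first such $l$, which exists because some flag equals one. Gates copy that entry into position $j$. With the flags $\theta''_j$, this gives an $(n',4\eta)$-list.

\emph{Size.}
The $3d$ networks from Lemma \ref{lem:parallel} have total size $\mathcal O(nd^2h)$. Carrying the list and $x$ alongside them costs the same. Since $n/J\leq48d$,
\[
nd^2h\leq48d^3\log(1/\eta)+n^{\mathcal O(1)}.
\]
All other operations have size $n^{\mathcal O(1)}$, independently of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Rescaling inputs and outputs preserves the size, and changes $\varepsilon$ and $\rho$ by constant factors. We may therefore assume $\alpha=1$ and $\gamma=\beta$. Then $c:=B^\dagger f$ lies in $[-1,1]^d$, and all entries of $B$ and $f$ lie in $[-1,1]$. Put
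\[
n:=Nd+1,\qquad\eta_*:=\frac{\varepsilon}{4n},\qquad\eta_0:=\frac{\eta_*}{n^5}.
\]
Let $k$ be the least integer with $3Nd\,2^{-k}\leq1/4$ and $3N\rho\,2^{-k}\leq\eta_0$. Then $k=\mathcal O(\log(2N)+\log(2+\rho/\varepsilon))$.

We begin by constructing an $(n,\eta_0)$-list. Apply Lemmas \ref{lem:mult} and \ref{lem:inv}, the latter with $\delta=\beta^2/2$, to the formula $B^\dagger=(B^TB)^{-1}B^T$. This gives a network computing a matrix $\Theta$ whose entries are within $2^{-k}$ of those of $B^\dagger$. Let $K:=\lceil1/\beta\rceil+2$. For $1\leq l\leq n$, define
\[
X^l_{ij}:=2^k(\Theta_{ij}+K)+\frac ln,\qquad
\theta_l:=\phi\Big(4n\min_{i,j}\operatorname{dist}(X^l_{ij},\mathbb Z+1/2)-1\Big).
\]
Note that $X^l_{ij}\in[0,2^{k+1}K]$. For each of the $Nd$ pairs $(i,j)$, at most one $l$ gives a distance below $1/(2n)$. Since $n>Nd$, some $\theta_l$ equals one.

If $\theta_l>0$, digit extraction with $\zeta=1/(4n)$ finds the binary digits of the integers $a^l_{ij}$ nearest to $X^l_{ij}$. The matrix $\Theta^l$ with entries $2^{-k}a^l_{ij}-K$ is then entrywise within $3\cdot2^{-k}$ of $B^\dagger$. From the digits, gates compute $G_l:=\Theta^lB$ and $g_l:=\Theta^lf$ exactly. Since $B^\dagger B=I$ and $B^\dagger(f-Bc)=0$,
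\[
G_l-I=(\Theta^l-B^\dagger)B,\qquad g_l-G_lc=(\Theta^l-B^\dagger)(f-Bc).
\]
By the choice of $k$, we have an $(n,\eta_0)$-list for $c$. This stage has size at most $CN^{\mathcal O(1)}k$.

Next, apply Proposition \ref{prop:shorten} until fewer than $24d$ entries remain. This takes $r\leq\log_{4/3}n$ rounds. As $4^r\leq n^5$, every tolerance that occurs lies between $\eta_0$ and $\eta_*\leq1/n$. The rounds have total size
\[
\mathcal O\big(d^3\log(2N)\log(1/\varepsilon)\big)+(2N)^{\mathcal O(1)}.
\]

Finally, apply Lemmas \ref{lem:inv} and \ref{lem:mult} to all remaining entries in parallel, so that $G_l^{-1}g_l$ is approximated within $\eta_*$ whenever the flag is positive. This has size $\mathcal O(d^4\log(1/\varepsilon))+(2N)^{\mathcal O(1)}$. For these entries, $\|G_l^{-1}g_l-c\|_\infty\leq\frac43\eta_*$. By \eqref{eq:sel}, applying $\Sel$ gives an output with Euclidean error at most $3\sqrt d\,\eta_*\leq\varepsilon$. Adding the three sizes proves the theorem.
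\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:param}]
Let $(\tilde B,\tilde f)$ be the output of the assembly network with accuracy $\varepsilon/C$. For large $C$, the singular values of $\tilde B$ lie in $[\beta/2,2\alpha]$, and $\|\tilde f\|_2\leq2\gamma$. Moreover, $\|\tilde f-\tilde Bc_\mu\|_2\leq2\varepsilon$, so the least-squares residual of $(\tilde B,\tilde f)$ is at most $2\varepsilon$. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, applied to the two normal matrices, gives $\|\tilde B^\dagger\tilde f-c_\mu\|_2\leq\varepsilon/2$ for large $C$. Now compose with the network of Theorem \ref{thm:upper} for the constants $(2\alpha,\beta/2,2\gamma)$, residual $2\varepsilon$ and accuracy $\varepsilon/2$.
\end{proof}

\subsection{Lower Bound for Consistent Systems}\label{sec:lower}

The hard instances ask for the coefficient $s$ in $w=sb+tv$, given the vectors $b,v,w$ and the other coefficient $t$. For $\kappa\in(0,1/2]$, define
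\[
\mathcal D_{n,\kappa}:=\Big\{(b,v,sb+tv,t):\ b,v\in\R^n,\ \big|\|b\|_2-1\big|\leq\kappa,\ \|v\|_2\leq\kappa,\ |s|,|t|\leq1\Big\}.
\]
Since $b\neq0$, the number $s$ is a well-defined function on $\mathcal D_{n,\kappa}$.

A \emph{polytopal complex} is a finite family of nonempty polytopes, called cells, that contains all nonempty faces of its cells, and in which two cells are either disjoint or meet in a common face. We count cells of all dimensions. The next proposition shows that a piecewise affine compression with few cells loses information about $s$.

\begin{proposition}\label{prop:collision}
Let $m\geq2$ and $\kappa\in(0,1/2]$. Let $H:[-2,2]^{3m+1}\to\R^{m-1}$ be affine on each cell of a polytopal complex that has $T$ cells and whose union is this cube. Then there are $b,b'\in\R^m$, $v\in[-1,1]^m$, $t\in[-1,1]$ and $s\in\R$ such that
\[
\|b'\|_2=1,\qquad\|b-b'\|_2\leq\kappa,\qquad\frac{\kappa}{36m^2T^3}\leq s\leq1,
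\]
and
\[
H(b,v,tv,t)=H(b',v,sb'+tv,t).
\]
\end{proposition}

\begin{proof}
Write points of the cube as $(b,y)$, with $b\in Q:=[-2,2]^m$ and $y=(v,w,t)$. Let $\pi(b,y):=y$. Call a cell \emph{thin} if its image under $\pi$ has empty interior in $\R^{2m+1}$. Put $\delta:=(3T)^{-2}$.

\emph{Step 1: avoiding thin cells.}
We find $(v,t)\in[-1,1]^{m+1}$ such that
\[
U:=\{(v,tv+r,t):\|r\|_1\leq\delta\}
\]
misses the projection of every thin cell. Choose $(v,t)$ uniformly at random. The projection of a thin cell lies in a hyperplane $\langle a,v\rangle+\langle a',w\rangle+a''t=a_0$. If $a'=0$, then $U$ meets it with probability zero. Otherwise, normalize so that $\|a'\|_\infty=|a'_i|=1$ for some $i$. Then $U$ meets the hyperplane only if
\[
|\langle a+ta',v\rangle+a''t-a_0|\leq\delta.
\]
The event $|a_i+ta'_i|\leq\sqrt\delta$ has probability at most $\sqrt\delta$. Outside this event, given the other variables, the inequality confines $v_i$ to an interval of length at most $2\sqrt\delta$. So the total probability of failure is at most $2T\sqrt\delta<1$. Fix a successful choice and put $y_0:=(v,tv,t)$.

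\emph{Step 2: displacements that $H$ does not detect.}
The nonempty intersections of the cells with $Q\times\{y_0\}$ form a polytopal complex, which we call the slice. Let $z$ be a vertex of the slice. Let $S_z$ be the cell of the original complex that has $z$ in its relative interior. It is a face of every cell containing $z$.

The map $\pi$ is injective on the affine hull of $S_z$, since otherwise $z$ would be the midpoint of a segment in $S_z\cap(Q\times\{y_0\})$. In particular, distinct vertices have distinct cells $S_z$, so there are at most $T$ vertices. Since $y_0\in U\cap\pi(S_z)$, the cell $S_z$ is not thin. Thus $\pi$ maps it bijectively onto a full-dimensional polytope, and all its proper faces are thin. The connected set $U$ meets $\pi(S_z)$ and misses its boundary. Therefore $U\subset\pi(S_z)$.

It follows that there is a linear map $\Lambda_z:\R^m\to\R^m$ with
\[
z+(\Lambda_zr,0,r,0)\in S_z\qquad\text{whenever }\|r\|_1\leq\delta.
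\]
Applying this to $r$ and $-r$ shows that $\|\Lambda_zr\|_\infty\leq2\|r\|_1/\delta$. The change of $H$ under this displacement is a linear function of $r\in\R^m$ with values in $\R^{m-1}$, so it has a nontrivial kernel. Choose $r_z$ in the kernel with $\|r_z\|_1=\delta':=\kappa\delta/(2\sqrt m)$, and put $p_z:=\Lambda_zr_z$. Then $\|p_z\|_2\leq\kappa$, and
\begin{equation}\label{eq:move}
z\pm(p_z,0,r_z,0)\in S_z,\qquad H\big(z\pm(p_z,0,r_z,0)\big)=H(z).
\end{equation}

For $g$ uniform in $[-1,1]^m$, the event $|\langle g,r_z\rangle|<\delta'/(2mT)$ has probability at most $1/(2T)$, because $\|r_z\|_\infty\geq\delta'/m$. Fix $g$ outside all these events. After changing the sign of $(p_z,r_z)$ where necessary,
\begin{equation}\label{eq:halfspace}
\langle g,r_z\rangle\geq\frac{\delta'}{2mT}\qquad\text{for every vertex }z.
\end{equation}

\emph{Step 3: a fixed point.}
Triangulate the slice without adding vertices. Extend $p_z$ and $r_z$ affinely over each simplex to continuous maps $p,r:Q\to\R^m$. Each simplex lies in a cell $S$ of the original complex, and $S$ contains $S_z$ for each vertex $z$ of the simplex. Since $S$ is convex and $H$ is affine on $S$, convex combinations of \eqref{eq:move} give
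\begin{equation}\label{eq:field}
H(b+p(b),v,tv+r(b),t)=H(b,v,tv,t)\qquad\text{for all }b\in Q.
\end{equation}
Also $\|p(b)\|_2\leq\kappa$ and $\|r(b)\|_2\leq1$. By \eqref{eq:halfspace},
\[
\|r(b)\|_2\geq\frac{\delta'}{2m^{3/2}T}=\frac{\kappa}{36m^2T^3}.
\]
Hence $b\mapsto r(b)/\|r(b)\|_2-p(b)$ is a continuous map from $Q$ to itself. By Brouwer's theorem it has a fixed point $b$. Put $b':=b+p(b)$ and $s:=\|r(b)\|_2$. Then $\|b'\|_2=1$ and $r(b)=sb'$, so \eqref{eq:field} is the required identity.
\end{proof}

\begin{proposition}\label{prop:hard}
Let $n\geq2$, $\kappa\in(0,1/2]$ and $\varepsilon\in(0,1)$. Every network that approximates $s$ within $\varepsilon$ on $\mathcal D_{n,\kappa}$ has at least
\[
\frac1{66}\lfloor\log n\rfloor\log(1/\varepsilon)-C_\kappa n
\]
hidden neurons, where $C_\kappa$ depends only on $\kappa$.
\end{proposition}

\begin{proof}
Let $n_1,\ldots,n_L$ be the widths of the layers, with $n_L=1$. Fix $2\leq m\leq n$ and put $\lambda:=\kappa/\sqrt m$. We feed a point $(b,v,w,t)\in[-2,2]^{3m+1}$ to the network as $(b,\lambda v,\lambda w,t)$, padding the three vectors with zeros.

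Let $\ell(m)$ be the first layer of width less than $m$. Let $H$ be the vector of pre-activations of this layer, padded with zeros to length $m-1$. The output of the network is a function of $H$.

We construct a complex for $H$. Start with the $3^{3m+1}$ faces of the cube. For $\ell=1,\ldots,\ell(m)-1$ in turn, subdivide every cell according to the signs in $\{-,0,+\}$ of the pre-activations of layer $\ell$. These functions are continuous and affine on the current cells, so the result is again a polytopal complex. At the end, $H$ is affine on each cell.

By the usual induction for hyperplane arrangements, $n_\ell$ affine functions on a space of dimension at most $3m+1$ have at most $\sum_{i\leq3m+1}2^i\binom{n_\ell}{i}$ sign vectors. For $n_\ell\geq m$,
\[
\sum_{i\leq3m+1}2^i\binom{n_\ell}{i}\leq\Big(\frac{n_\ell}{m}\Big)^{3m+1}\Big(1+\frac{2m}{n_\ell}\Big)^{n_\ell}\leq\Big(\frac{n_\ell}{m}\Big)^{4m}2^{3m}.
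\]
Therefore the final number $T$ of cells satisfies
\[
\log T\leq(3m+1)\log3+\sum_{\ell<\ell(m)}m\Big(3+4\log\frac{n_\ell}{m}\Big).
\]

Proposition \ref{prop:collision} provides two inputs in $\mathcal D_{n,\kappa}$ on which the network has the same output. Their target values are $0$ and $\lambda s$. Thus $2\varepsilon\geq\kappa^2/(36m^{5/2}T^3)$, and so
\begin{equation}\label{eq:scale}
\frac13\log(1/\varepsilon)-C_\kappa m\leq\sum_{\ell<L:\ n_\ell\geq m}m\Big(3+4\log\frac{n_\ell}{m}\Big).
\end{equation}

Sum \eqref{eq:scale} over $m=2,4,\ldots,2^{\lfloor\log n\rfloor}$. For a fixed layer and each $i\geq0$, at most one of these values lies in $(2^{-i-1}n_\ell,2^{-i}n_\ell]$. Hence this layer contributes at most
\[
n_\ell\sum_{i\geq0}2^{-i}(7+4i)=22n_\ell.
\]
We conclude that $22\sum_{\ell<L}n_\ell\geq\frac13\lfloor\log n\rfloor\log(1/\varepsilon)-2C_\kappa n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
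By rescaling, assume $\beta<1<\alpha$ and $\gamma=3$. This changes $\log(1/\varepsilon)$ by a constant, which the term $CN$ absorbs. Put $n:=N-d$ and $\kappa:=\frac12\min\{\alpha-1,1-\beta\}$. For $\mu=(b,v,w,t)\in\mathcal D_{n,\kappa}$, define
\begin{equation}\label{eq:embed}
B_\mu:=\begin{pmatrix}b&v&0\\0&1&0\\0&0&I_{d-2}\\0&0&0\end{pmatrix},\qquad
f_\mu:=\begin{pmatrix}w\\t\\0\\0\end{pmatrix},
\end{equation}
with row blocks of sizes $n,1,d-2,1$.

Replacing $b$ by $b/\|b\|_2$ and $v$ by $0$ makes the columns orthonormal, and changes $B_\mu$ by at most $2\kappa$ in norm. So the singular values of $B_\mu$ lie in $[\beta,\alpha]$. Moreover, $\|f_\mu\|_2\leq3$ and $f_\mu=B_\mu(s,t,0,\ldots,0)^T$. Thus $(B_\mu,f_\mu)\in\mathcal K_0\subset\mathcal K_\rho$.

Take a network $\Phi$ with error at most $\varepsilon$ on $\mathcal K_\rho$. Hidden neurons whose incoming weights and bias all vanish can be deleted, so we may assume that there are at most $M(\Phi)$ hidden neurons. Precomposing with the affine map \eqref{eq:embed} and keeping the first output adds none. Proposition \ref{prop:hard} now gives the result.
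\end{proof}

\section{Examples}\label{sec:examples}

We give two parametric problems to which Proposition \ref{prop:hard} applies directly. In both, the reduced basis is exact, the matrix and right-hand side are affine in $\mu$, and the parameter domain is a curved set whose dimension grows with $N$.

\subsection{A uniformly well-conditioned affine problem}\label{sec:affine}

Let $d\geq2$, $n=N-d\geq2$ and $\mathcal D=\mathcal D_{n,1/4}$. Take $f_\mu$ from \eqref{eq:embed} and
\[
A_\mu:=\begin{pmatrix}b&v&0&I_n\\0&1&0&0\\0&0&I_{d-2}&0\\0&0&0&b^T\end{pmatrix}.
\]
The equations $bx+y=w$ and $b^Ty=z$ have the solution $x=(b^Tw-z)/\|b\|_2^2$, $y=w-bx$. It follows that $\|A_\mu\|_2$ and $\|A_\mu^{-1}\|_2$ are bounded by absolute constants. Hence Assumptions \ref{as:spectrum} and \ref{as:assembly} hold for every orthonormal $V$, as required in \cite{LLSZ}.

Let $V$ consist of the first $d$ unit vectors. Then $A_\mu V$ is the matrix in \eqref{eq:embed}, the residual vanishes, and one affine layer of size $\mathcal O(N)$ assembles the system exactly. Nevertheless, approximating $\mu\mapsto c_\mu$ within $\varepsilon$ requires size at least $\frac1{66}\lfloor\log(N-d)\rfloor\log(1/\varepsilon)-\mathcal O(N)$. Here $c_\mu=V^T\mathbf u_\mu$, so the bound also applies to the projection coefficients, which are the training target of the POD-DNN algorithm in \cite{LLSZ}.

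\subsection{A Helmholtz-type system}

On the periodic unit interval, consider
\[
-u_1''+a_1(x)u_1+a_2(x)u_2=\varphi(x),\qquad-u_2''+u_2=t.
\]
Collocate at $n\geq3$ equidistant nodes, so that $N=2n$. Let $L_n$ be the three-point difference matrix for $-\partial_x^2$. Let $E\in\R^{n\times(n-1)}$ have orthonormal columns orthogonal to the all-ones vector $\mathbf 1$. For $\mu=(b,v,w,t)\in\mathcal D_{n-1,1/4}$, prescribe the nodal values
\[
a_1=\sqrt n\,Eb,\qquad a_2=\sqrt n\,Ev,\qquad\varphi=\sqrt n\,Ew.
\]
Then $u_1\equiv s$, $u_2\equiv t$ solves the discrete system.

For uniqueness, it suffices to show that $S:=L_n+\operatorname{diag}(a_1)$ is invertible. For $u\perp\mathbf 1$, we have $\|u\|_\infty\leq\frac12\sum_i|u_{i+1}-u_i|$, and hence $n\|u\|_\infty^2\leq\frac14u^TL_nu$. Since $\|a_1\|_1\leq5n/4$, the form $u^TSu$ is positive definite on $\mathbf 1^\perp$. Suppose $S(u+\lambda\mathbf 1)=0$ with $u\perp\mathbf 1$. Testing with $\mathbf 1$ gives $a_1^Tu=0$. Testing with $u$ then gives $u=0$. Finally, $\lambda a_1=0$ forces $\lambda=0$.

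Divide the nodal vectors of the solution and the right-hand side by $\sqrt n$, and let $V$ consist of the two normalized constant modes. Then
\[
B_\mu=\begin{pmatrix}Eb&Ev\\0&\mathbf 1/\sqrt n\end{pmatrix},\qquad
f_\mu=\begin{pmatrix}Ew\\t\mathbf 1/\sqrt n\end{pmatrix},\qquad c_\mu=\begin{pmatrix}s\\t\end{pmatrix}.
\]
Assumptions \ref{as:spectrum}--\ref{as:residual} hold for this basis with $d=2$ and $(\alpha,\beta,\gamma)=(3/2,1/2,3)$. By Proposition \ref{prop:hard}, accuracy $\varepsilon$ requires size at least $\frac1{66}\lfloor\log(n-1)\rfloor\log(1/\varepsilon)-\mathcal O(n)$, although every solution is constant in space.

\subsection{Two cases without the logarithmic factor}

Suppose that the residual vanishes. If $d=1$, normalize as in the proof of Theorem \ref{thm:upper}. Then $|c|\leq1$, so $\|f+B\|_1=(1+c)\|B\|_1$. One hidden layer computes both norms, and Lemmas \ref{lem:mult} and \ref{lem:inv} perform the division. Hence $\mathcal M(N,1,0,\varepsilon)\leq C_0\log(1/\varepsilon)+CN$, and the condition $d\geq2$ in Theorem \ref{thm:lower} is necessary.

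If instead $u^TA_\mu u\geq\beta\|u\|_2^2$ for all $u$ and $\mu$, then $V^TB_\mu c_\mu=V^Tf_\mu$ is a $d\times d$ system with singular values in $[\beta,\alpha]$. One linear layer produces it, and Theorem \ref{thm:upper} with $N=d$ gives a cost per digit independent of $N$. The factor $\log N$ thus arises only when no fixed set of $d$ test vectors is uniformly stable over the whole family.

\section{Conclusions}\label{sec:conclusions}

For well-conditioned reduced collocation with an accurate basis of fixed dimension $d\geq2$, we have shown that the optimal worst-case cost per digit of layered ReLU networks has order $\log N$ as $\varepsilon\to0$. In this regime, the linear dependence on $N$ in \eqref{eq:old} can be reduced exponentially, but it cannot be eliminated. We have not determined the optimal dependence on $d$, or the optimal size when $\log(1/\varepsilon)$ is small compared with a power of $N$. It also remains open whether the upper bound is attainable with bounded weights, and whether the lower bound persists when connections may skip layers.

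\begin{thebibliography}{99}
\bibitem{BMM} P.~L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.
\bibitem{CG} Y. Chen and S. Gottlieb. Reduced collocation methods: reduced basis methods in the collocation framework. \emph{Journal of Scientific Computing}, 55, 2013.
\bibitem{DMU} B. D\"orich, R. Maier, and L. Ullmer. Complexity bounds on neural networks for the solution of structured linear systems of equations. arXiv:2603.19043.
\bibitem{Gale} D. Gale. Neighboring vertices on a convex polyhedron. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.
\bibitem{HS} B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
\bibitem{KMP} N. Kim, C. Min, and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. arXiv:2309.10402.
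\bibitem{KNU} D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468.
\bibitem{KPRS} G. Kutyniok, P. Petersen, M. Raslan, and R. Schneider. A theoretical analysis of deep neural networks and parametric PDEs. \emph{Constructive Approximation}, 55, 2022.
\bibitem{LLSZ} G. Lei, Z. Lei, L. Shi, and C. Zeng. An efficient deep learning approach for approximating parameter-to-solution maps of PDEs. arXiv:2404.06834.
\bibitem{LSZ} Z. Lei, L. Shi, and C. Zeng. Solving parametric partial differential equations with deep rectified quadratic unit neural networks. \emph{Journal of Scientific Computing}, 93, 2022.
\bibitem{LS} S. Liang and R. Srikant. Why deep neural networks for function approximation? In \emph{International Conference on Learning Representations}, 2017.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53, 2021.
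\bibitem{MS} C. Marcati and C. Schwab. Expression rates of neural operators for linear elliptic PDEs in polytopes. arXiv:2409.17552.
\bibitem{QMN} A. Quarteroni, A. Manzoni, and F. Negri. \emph{Reduced Basis Methods for Partial Differential Equations}. Springer, 2016.
\bibitem{RB} G. Romera and J.~A. B\'arcena-Petisco. A theoretical analysis on the resolution of parametric PDEs via neural networks designed with Strassen algorithm. arXiv:2501.06539.
\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory}, 2016.
\bibitem{Win} S. Winograd. A new algorithm for inner product. \emph{IEEE Transactions on Computers}, C-17, 1968.
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\end{thebibliography}

\end{document}
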